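# Minimax limits of the Simplex ETF under variability collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papyan, Han and Donoho proved that the Simplex Equiangular Tight Frame (ETF), decoded by the Nearest Class-Center (NCC) rule, optimally arranges $C$ equiprobable class-means in the unit ball against vanishing white Gaussian noise. They read this as a derivation of Neural Collapse from variability collapse. Variability collapse, however, constrains only a covariance. We ask what is optimal when the noise is known only to have covariance at most $\sigma^2I$.

For noise independent of the class, the minimax misclassification probability is $(1+o(1))\min\{1,2\sigma^2\log C\}$ as $C\to\infty$, uniformly in $\sigma$. A linear classifier attains it. The Simplex ETF, even with its best decoder, has worst-case error of order $\min\{1,C\sigma^2\}$. We also find the sharp asymptotic risk under a bound on any fixed higher moment. Self-duality, NCC decoding, and equal singular values each rule out the optimal constant $2$.

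When the noise may depend on the class, a semidefinite program gives the exact small-noise risk of every arrangement, and the Simplex ETF is minimax if and only if $C\le3$. The Simplex ETF does remain optimal, as $\sigma\to0$, under any rapidly varying tail bound.

**Significance.** The geometry of Neural Collapse is often explained as the choice an ideal feature designer would make once within-class variation is small. In the model behind that explanation, we show that the conclusion depends on the tails of the variation. A designer who knows only its covariance can make the worst-case error exponentially smaller as a function of the number of classes.

## 1. Introduction

Late in training, the last layer of a deep classifier tends to take a rigid form. Papyan, Han and Donoho [1] named this Neural Collapse and identified four properties:

- (NC1) The within-class covariance $\Sigma_W$ vanishes.
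- (NC2) The centered class-means approach a Simplex ETF.
- (NC3) The classifier becomes proportional to those means (self-duality).
- (NC4) Its decisions become those of NCC.

Theorem 5 of [1] offers a reason. It models (NC1) by adding noise $N(0,\sigma^2I)$ to the class-means and letting $\sigma\to0$. The design with the best error exponent then has (NC2)–(NC4). Recent work has strengthened this considerably: the simplex is optimal at every Gaussian noise level [2, 3], and for every radially nonincreasing noise density [4].

One might therefore expect the shape of the noise not to matter. The question is a natural one for [1], since (NC1) is defined, and measured, through second moments alone. We keep the model of Theorem 5, remove the Gaussian assumption, and judge each design by its worst case. The findings are as follows.

- **The best possible error.** For class-independent noise of covariance at most $\sigma^2I$, and small $\sigma$, the minimax error is $(2+o(1))\sigma^2\log C$ as $C\to\infty$.
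- **The Simplex ETF is far from it.** With NCC its error is $(C-1)^2\sigma^2/C$, and no decoder saves more than a factor of two.
- **The other properties also have a price.** In the same setting, a design attaining the constant $2$ cannot be self-dual, cannot use NCC, and cannot have a well-conditioned matrix of centered means.
- **The failure starts at four classes** once the noise may depend on the class.
- **Light tails restore the theorem.** For fixed $C$ and $\sigma\to0$, any rapidly varying tail bound makes the Simplex ETF the unique optimum.

These are results about the design problem of [1]. They do not dispute that trained networks collapse.

## 2. Setting and methodology

### A. Codebooks and decoders

A *codebook* is a matrix $M=[\mu_1,\dots,\mu_C]$ with $\mu_c\in\mathbb R^p$ and $\|\mu_c\|\le1$. We observe
$$h=\mu_\gamma+z,\qquad \gamma\sim\mathrm{Unif}\{1,\dots,C\}.$$
A *decoder* is a measurable map $\hat\gamma:\mathbb R^p\to\{1,\dots,C\}$. A *design* is a pair $(M,\hat\gamma)$. Our lower bounds hold for every $p$, and our constructions fit in $\mathbb R^C$.

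A decoder is *linear* if it maximizes a score $\langle w_c,h\rangle+b_c$, with any rule for ties. It is *self-dual* if moreover $w_c=\alpha(\mu_c-\mu_G)$ for some $\alpha>0$, with arbitrary biases. NCC is one self-dual decoder. Here
$$\mu_G=\operatorname{Ave}_c\mu_c,\qquad \Sigma_B=\operatorname{Ave}_c(\mu_c-\mu_G)(\mu_c-\mu_G)^\top,\qquad \Delta(M)=\min_{c\ne c'}\|\mu_c-\mu_{c'}\|.$$

We write $M^\star$ for a Simplex ETF with unit columns, in any pose. It has $\mu_G=0$, inner products $-1/(C-1)$, and $\Delta^2=2C/(C-1)$. Its between-class covariance is $\Sigma_B=P/(C-1)$, where $P$ projects onto its span.

### B. Worst-case error

Throughout, $\mathbb E[z\mid\gamma]=0$ and $\Sigma_W=\mathbb Ezz^\top$. The *Chebyshev constant* $\kappa_{\rm dep}(M,\hat\gamma)$ is the least $\kappa\in[0,\infty]$ such that, for all $\sigma>0$,
$$\Sigma_W\preceq\sigma^2I\quad\Longrightarrow\quad \mathbb P\{\hat\gamma(h)\ne\gamma\}\le\kappa\sigma^2 .$$
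We define $\kappa_{\rm ind}(M,\hat\gamma)$ in the same way, with $z$ required to be independent of $\gamma$ as in [1]. Clearly $\kappa_{\rm ind}\le\kappa_{\rm dep}$.

Each constant is also the limit of (worst-case error)$/\sigma^2$ as $\sigma\to0$. Indeed, keeping a noise with probability $\varepsilon$, and replacing it by $0$ otherwise, multiplies $\Sigma_W$ by $\varepsilon$ and retains at least $\varepsilon$ times the error. Requiring $\Sigma_W=\sigma^2I$ exactly would change nothing, because a Gaussian component of vanishing probability can supply the missing covariance.

For $q\ge2$, let $m_q=\mathbb E|N(0,1)|^q$. Let $R_q(M,\hat\gamma;\sigma)$ be the supremum of the error over centered $z$, independent of $\gamma$, with
$$\mathbb E|\langle u,z\rangle|^q\le m_q\sigma^q\quad\text{for all unit vectors }u. \tag{1}$$
The noise $N(0,\sigma^2I)$ satisfies (1) with equality. For $q=2$, (1) says that $\Sigma_W\preceq\sigma^2I$.

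### C. Asymptotic conventions

Logarithms are natural. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $C\to\infty$ and are uniform in the design, in $p$, and in $\sigma$.

## 3. Results

**Theorem 1 (Minimax error, class-independent noise).** *Fix $q\ge2$. Then*
$$\inf_{M,\hat\gamma}R_q(M,\hat\gamma;\sigma)=\left(1+O_q\Big(\frac{\log\log C}{\sqrt{\log C}}\Big)\right)\min\Big\{1,\ (2\sigma^2\log C)^{q/2}\Big\}.$$
*The upper bound is attained by one design with a linear decoder, which depends on neither $\sigma$ nor $q$. In particular, $\inf\kappa_{\rm ind}=(2+o(1))\log C$. By contrast, for every $C\ge2$ and every decoder,*
$$R_q(M^\star,\hat\gamma;\sigma)\ge\frac{C-1}{2C}\min\{1,\ (C-1)m_q\sigma^q\}.$$

Thus a noise level $\sigma^2=1/(C-1)$ can make the Simplex ETF fail nearly half the time. The optimal design has vanishing error whenever $\sigma^2=o(1/\log C)$.

One could hope to keep the rest of Neural Collapse while replacing the simplex by a frame of lower dimension. The next theorem shows that this is also suboptimal.

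**Theorem 2 (The price of each property).** *For every design:*

*(a) If the decoder is self-dual, then $\kappa_{\rm ind}\ge(\tfrac12\sqrt{17}-o(1))\log C$.*

*(b) If the decoder is NCC, then $\kappa_{\rm ind}\ge(\sqrt5-o(1))\log C$.*

*(c) If the nonzero eigenvalues of $\Sigma_B$ lie within a factor $\rho$ of each other, then $\kappa_{\rm ind}\ge(\sqrt{4+2/\rho}-o(1))\log C$, whatever the decoder.*

*Moreover, suppose a sequence of designs has $\kappa_{\rm ind}/\log C\to2$. Then $\rho\to\infty$, and any self-dual decoders for the same codebooks have $\kappa_{\rm ind}/\log C\to\infty$.*

(NC1) does not require the classes to share one noise distribution. Without that requirement, every codebook can be evaluated exactly. Define
$$T(M)=\min\big\{\operatorname{Tr}Q:\ Q\succeq0,\ \ (\mu_c-\mu_{c'})^\top Q(\mu_c-\mu_{c'})\ge4\ \text{ for all }c\ne c'\big\}, \tag{2}$$
with $T(M)=\infty$ if two means coincide.

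**Theorem 3 (Class-dependent noise).**

*(a) For every codebook, $\min_{\hat\gamma}\kappa_{\rm dep}(M,\hat\gamma)=T(M)$. If $Q$ solves (2), the linear decoder $\arg\min_c(h-\mu_c)^\top Q(h-\mu_c)$ attains the minimum.*

*(b) $T(M^\star)=2(C-1)^2/C$. This equals $\inf_MT(M)$ if and only if $C\le3$.*

*(c) $(8-o(1))\log C\le\inf_MT(M)\le4e\lceil2\log C\rceil$. The upper bound holds for every $C\ge2$ and is achieved with NCC.*

The proofs of Theorems 1–3 are in the Supplementary Material.

## 4. Discussion

The simplex has the largest minimum distance, but it uses $C-1$ dimensions, and a covariance bound allows a separate rare excursion in each of them. A lower-dimensional codebook gives up a constant factor in distance and is exposed in far fewer directions.

The effect is already large at the class counts studied in [1]. A codebook of dimension $r$, decoded by NCC, has $\kappa_{\rm dep}\le4r/\Delta^2$ (Section E of the Supplementary Material). Table 1 applies this to subsets of classical configurations [18].

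| $C$ | $T(M^\star)$ | Competing codebook | $r$ | $\Delta$ | $4r/\Delta^2$ |
|---|---|---|---|---|---|
| 4 | 4.5 | square | 2 | $\sqrt2$ | 4 |
| 10 | 16.2 | cross-polytope | 5 | $\sqrt2$ | 10 |
| 100 | 196.02 | from the 240 roots of $E_8$ | 8 | $\ge1$ | $\le32$ |
| 1000 | 1996.002 | from the 4320 Barnes–Wall minimal vectors | 16 | $\ge1$ | $\le64$ |

*Table 1. Chebyshev constants under class-dependent noise.*

Reaching the sharp constant of Theorem 1 takes more than lowering the dimension. Approaching the Gaussian limit requires many more than $\log C$ dimensions. But a self-dual decoder can then be misled by noise that imitates a codeword. Our design spends a vanishing share of its energy on a short *tag*, and the decoder weights the tag very heavily. This breaks self-duality, as Theorem 2 says it must. The construction is asymptotic and non-explicit.

It matters that the noise is bounded direction by direction, as the white noise of [1] is. If one bounds only $\operatorname{Tr}\Sigma_W$, the argument for Theorem 3(a) gives the class-dependent constant $4/\Delta^2$, and the simplex is again optimal.

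## 5. The minimax view sharpens previous insights

### A. The error exponent

**Proposition 4 (Theorem 5 in [1]).** *Let $z\sim N(0,\sigma^2I)$ be independent of $\gamma$. Among designs with linear decoders, the exponent $-\lim_{\sigma\to0}\sigma^2\log\mathbb P\{\hat\gamma\ne\gamma\}$ has maximum $C/(4(C-1))$. The maximizing codebooks are exactly the Simplex ETFs with unit columns.*

Theorem 1 shows that, for large $C$, no fixed moment bound can replace the Gaussian assumption. A tail bound can.

**Proposition 5 (Light tails suffice).** *Fix $C$. Let $\psi:(0,\infty)\to(0,1]$ be nonincreasing and rapidly varying, meaning that $\psi(\lambda t)/\psi(t)\to0$ as $t\to\infty$ for every $\lambda>1$. Consider noise with $\mathbb P\{\langle u,z\rangle\ge t\mid\gamma\}\le\psi(t/\sigma)$ for all unit $u$ and all $t>0$. Fix a codebook $M$ that is not a Simplex ETF with unit columns. As $\sigma\to0$, the worst-case error of $(M^\star,\mathrm{NCC})$ divided by that of $M$, with its best decoder, tends to zero. This holds whether or not $z$ is required to be independent of $\gamma$.*

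*Proof.* Write $\Delta=\Delta(M)$ and $\Delta^\star=\Delta(M^\star)$. By Rankin's bound ([17]; see also the supplement of [1]), $\Delta<\Delta^\star$. A union bound shows that $(M^\star,\mathrm{NCC})$ errs with probability at most $(C-1)\psi(\Delta^\star/2\sigma)$.

If $\Delta=0$, then $M$ has error at least $1/C$ and we are done. Otherwise take a closest pair $c,c'$. Let $z=\pm(\mu_{c'}-\mu_c)/2$, each with probability $\frac12\psi(\Delta/2\sigma)$, and $z=0$ otherwise. This noise is admissible. The midpoint of the pair is decoded wrongly for at least one of its two classes, so the error is at least $\psi(\Delta/2\sigma)/(2C)$. Rapid variation finishes the proof. ∎

### B. The collapse statistic

Figure 6 of [1] tracks (NC1) by the statistic $\operatorname{Tr}(\Sigma_W\Sigma_B^\dagger)/C$. This statistic has an exact meaning.

**Proposition 6.** *For $(M^\star,\mathrm{NCC})$ and any centered noise independent of $\gamma$,*
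$$\mathbb P\{\hat\gamma\ne\gamma\}\le\operatorname{Tr}(\Sigma_W\Sigma_B^\dagger)/C .$$
*The bound is sharp, and $\kappa_{\rm ind}(M^\star,\mathrm{NCC})=(C-1)^2/C$.*

*Proof.* Fix $z$, and put $\zeta_c=\langle\mu_c,z\rangle$ and $a=C/(C-1)$. Let $j$ maximize $\zeta_j$. Class $c$ can be misclassified only if $\zeta_j-\zeta_c\ge a$.

Suppose $k$ classes are misclassified, so that $k\le C-1$. Together with $j$ they form a set $J$ of $k+1$ indices, and
$$a\|Pz\|^2=\sum_c\zeta_c^2\ \ge\ \frac1{k+1}\sum_{\{c,c'\}\subset J}(\zeta_c-\zeta_{c'})^2\ \ge\ \frac{ka^2}{C}.$$
Since $\Sigma_B^\dagger=(C-1)P$, this says $k/C\le z^\top\Sigma_B^\dagger z/C$. Taking expectations gives the bound, and hence $\kappa_{\rm ind}\le(C-1)^2/C$.

For sharpness, take $z=t\mu_j$ with $j$ uniform and $t>1$. Every class other than $j$ is misclassified, so the error is $(C-1)/C$, while $\Sigma_W=t^2P/(C-1)$. Let $t\downarrow1$. ∎

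## 6. Related works

### A. Optimality of the simplex

Mulgund [2] proved the weak simplex conjecture, and Su, Yang, Xu and I [3] treated its equality cases. Jin, Li, Tan and Wang [4] extended it to radially nonincreasing densities. These results assume rotation-invariant noise. Our theorems show that assuming only a rotation-invariant covariance is not enough.

Other geometries are known to arise when the dimension is constrained [19, 20], or when depth biases training toward low rank [21, 22]. Here the dimension is free and the criterion is misclassification itself.

### B. Distribution-free bounds

Galanti, György and Hutter [5] bounded the NCC error by normalized within-class variances. Luthra, Salunkhe and Galanti [6] sharpened this using variances along decision axes, and showed that their pairwise constant is optimal. With known means and class covariances $\sigma^2I$, their multiclass bound is
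$$\frac1C\sum_{c\ne c'}\frac{4\sigma^2}{\|\mu_c-\mu_{c'}\|^2}.$$
This is at least $2(C-1)^2\sigma^2/C$ for every codebook. Theorem 3 shows that the bound is tight for the Simplex ETF, and that other codebooks have exponentially better dependence on $C$.

Semidefinite duality for Chebyshev bounds is a standard tool [7], and the minimax probability machine [8] treats two given classes. Theorem 3(a) applies that duality to an optimization over all decoders.

### C. Worst-case noise in information theory

Our methods owe much to the arbitrarily varying channel. Gaussian-like performance against worst-case noise is known for *random* codes [9, 13, 14]. For deterministic codes, Csiszár and Narayan [10] showed that the capacity is zero once a jammer has enough total power to imitate a codeword. Lemma S2 is that classical symmetrization argument.

The tag adapts Ahlswede's elimination technique [11], and Lemma S6 is close to the reduction of common randomness by Sarwate and Gastpar [12]. In our problem the noise is limited in each direction, which protects a tag of vanishing energy even when the noise is much stronger than the signal.

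The value $2\log C$ is Shannon's minimum energy for the Gaussian channel; see [15]. Lemma S4 combines the usual change-of-measure converse with the Kiefer–Wolfowitz optimality condition [16]. To our knowledge, the attainment of this value by a deterministic linear design under (1) is new, as are Theorem 2 and the comparisons in Theorem 3.

## 7. Conclusion

In the design problem of [1], variability collapse alone does not single out the geometry of Neural Collapse. Rapidly varying tail bounds do. Under moment bounds and class-independent noise, we determined the best asymptotic error. Under a covariance bound, attaining it requires giving up the simplex, self-duality and NCC.

We have not determined the exact constants in Theorem 2 or in Theorem 3(c). The results also suggest measuring the tails of last-layer activations alongside their covariance.

---

# Supplementary Material

## A. Setup

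Put $n=\log C$ and $\ell=\log n$. Asymptotic arguments assume that $C$ is sufficiently large.

For vectors $Y=[y_1,\dots,y_C]$ and a probability vector $\pi$, let $\Sigma_\pi=\sum_c\pi_cy_cy_c^\top$. Define
$$S(Y)=\max_\pi\operatorname{Tr}\Sigma_\pi^{1/2},\qquad F_s(Y)=\max_\pi\tfrac12\log\det(I+s^{-2}\Sigma_\pi).$$

**Lemma S1 (Rare excursions).** *Let $\nu_1,\dots,\nu_C$ be finitely supported nonnegative measures on $\mathbb R^p$ with $\sum_c\int zz^\top d\nu_c\preceq I$. Then*
$$\kappa_{\rm dep}\ge\sum_c\nu_c\{z:\hat\gamma(\mu_c+z)\ne c\}.$$
*If all the $\nu_c$ are equal, the same bound holds for $\kappa_{\rm ind}$.*

*Proof.* Take $\varepsilon$ small. Given $\gamma=c$, let the law of $z$ be $\varepsilon C\nu_c$ plus one atom that carries the remaining mass and makes the mean zero. This atom lies at distance $O(\varepsilon)$ from the origin as $\varepsilon\to0$. Hence $\Sigma_W\preceq(\varepsilon+O(\varepsilon^2))I$, and the error is at least $\varepsilon$ times the stated sum. Let $\varepsilon\to0$. If the $\nu_c$ are equal, then $z$ is independent of $\gamma$. ∎

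**Lemma S2 (Imitating a codeword).** *Let $z=\mu_j-\mu_G$, with $j$ uniform and independent of $\gamma$. Every decoder errs with probability at least $(C-1)/(2C)$. Hence $\kappa_{\rm ind}\ge(C-1)/(2C\lambda_{\max}(\Sigma_B))$.*

*Proof.* The observation $\mu_\gamma+\mu_j-\mu_G$ is symmetric in $(\gamma,j)$. For each pair of distinct indices, at least one of the two orderings is therefore an error. The noise has covariance $\Sigma_B$. ∎

**Lemma S3 (Packing).** *For $N\ge2$ and $k=\lceil2\log N\rceil$, the unit ball of $\mathbb R^k$ contains $N$ points at mutual distances at least $e^{-1/2}$.*

*Proof.* The balls of radius $e^{-1/2}$ around a maximal separated set cover the unit ball. Comparing volumes, the set has at least $e^{k/2}\ge N$ points. ∎

## B. A lower bound

**Lemma S4 (Strong converse).** *Let $Y$ be any $C$ vectors, observed in independent $N(0,s^2I)$ noise. If $F_s(Y)\le n-8\sqrt{n\ell}$, then every decoder is correct with probability at most $3/n$.*

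*Proof.* Rescale so that $s=1$. Let $\pi$ attain $F=F_1(Y)$. Put $A=(I+\Sigma_\pi)^{-1}$ and $D=\operatorname{Tr}(I-A)$. Differentiating the log-determinant in the direction of the point mass at $c$ gives
$$y_c^\top Ay_c\le\operatorname{Tr}(A\Sigma_\pi)=D\qquad\text{for every }c.$$
Since $\lambda/(1+\lambda)\le\log(1+\lambda)$, we also have $D\le2F\le2n$.

Let $P_c=N(y_c,I)$, $P_0=N(0,A^{-1})$ and $L_c=\log(dP_c/dP_0)$. At $h=y_c+g$, with $g$ standard normal,
$$L_c=F+\tfrac12y_c^\top Ay_c+\langle Ay_c,g\rangle-\tfrac12g^\top(I-A)g\ \le\ F+X_1+X_2,$$
where $X_1=\langle Ay_c,g\rangle$ and $X_2=\frac12\big(D-g^\top(I-A)g\big)$.

The variable $X_1$ is Gaussian with variance $\|Ay_c\|^2\le y_c^\top Ay_c\le2n$. Let $\theta_i\in[0,1)$ be the eigenvalues of $I-A$. For $t\ge0$,
$$\mathbb Ee^{tX_2}=\prod_ie^{t\theta_i/2}(1+t\theta_i)^{-1/2}\le\exp\Big(\frac{t^2}4\sum_i\theta_i^2\Big)\le e^{t^2n}.$$
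By Chernoff's bound, each $X_i$ exceeds $2\sqrt{n\ell}$ with probability at most $e^{-\ell}=1/n$. Thus $P_c\{L_c>n-4\sqrt{n\ell}\}\le2/n$, and
$$P_c\{\hat\gamma=c\}\le\frac2n+Ce^{-4\sqrt{n\ell}}P_0\{\hat\gamma=c\}.$$
Averaging over $c$ gives at most $2/n+e^{-4\sqrt{n\ell}}\le3/n$. ∎

The next lemma shows that a design can approach $2n$ only if its means are spread over many directions.

**Lemma S5.** *If $\kappa=\kappa_{\rm ind}(M,\hat\gamma)$ is finite and $S=S(M)$, then*
$$\kappa\ge(2-o(1))\,n\sqrt{1+\kappa/S^2}. \tag{3}$$

*Proof.* Gaussian noise causes errors with positive probability, so $\kappa>0$. Put $\kappa'=(1+4/n)\kappa$ and $s^2=1/\kappa'$. Under $N(0,s^2I)$ noise the error is at most $\kappa s^2=n/(n+4)$. The probability of success is therefore at least $4/(n+4)>3/n$. Lemma S4 gives $F_s(M)\ge(1-o(1))n$.

For any $\pi$, the nonzero eigenvalues $a_i$ of $s^{-2}\Sigma_\pi$ satisfy $\sum a_i\le\kappa'$ and $\sum\sqrt{a_i}\le S\sqrt{\kappa'}$. The function $\varphi(x)=x/\sqrt{1+x^2}$ is increasing and concave on $[0,\infty)$, with $\varphi(0)=0$. Also
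$$\log(1+a)\le\frac a{\sqrt{1+a}}=a\,\varphi(a^{-1/2}).$$
Apply Jensen's inequality with weights $a_i/\kappa'$, placing any remaining weight at $0$. This gives
$$\sum_i\log(1+a_i)\le\kappa'\varphi\big(S/\sqrt{\kappa'}\big)\le\frac{(1+4/n)\,\kappa}{\sqrt{1+\kappa/S^2}}.$$
The maximum of the left side over $\pi$ is $2F_s(M)$. ∎

## C. A matching design

Set
$$\tau=\frac{\ell}{\sqrt n},\qquad r=n^{1/4},\qquad\delta=e^{-\ell^2},\qquad K=\lceil\delta^{-3}\rceil,\qquad d=\left\lceil\frac{2(n+\ell^2)(r^2+2)}{(1-2\tau)^2}\right\rceil .$$
Since $K\le C$, we can divide the classes into $K$ groups whose sizes differ by at most one. Each group has at most $2C/K$ members.

**Lemma S6.** *There are unit vectors $x_1,\dots,x_C\in\mathbb R^d$ with these properties:*

*(i) Their mutual distances exceed $1$.*

*(ii) For every $v$ with $\|v\|\le r$, all but at most $8\delta C$ classes $c$ satisfy*
$$\langle x_c-x_{c'},\,x_c+v\rangle>0\quad\text{for every other }c'\text{ in the group of }c. \tag{4}$$

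*Proof.* Draw the $x_c$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Hoeffding's inequality gives
$$\mathbb P\{\langle x_c,u\rangle\ge t\}\le\exp\big(-dt^2/(2\|u\|^2)\big)\qquad(t>0).$$
Property (i) therefore fails with probability at most $C^2e^{-d/8}$. This tends to zero because $d\ge2n^{3/2}$.

Fix $v$ with $\|v\|\le r$. Call $c$ *weak* if the inner product in (4) is at most $\tau$ for some other $c'$ in its group. Since $d\ge2nr^2$,
$$\mathbb P\{|\langle x_c,v\rangle|>\tau\}\le2e^{-n\tau^2}=2\delta.$$
Condition on an $x_c$ with $|\langle x_c,v\rangle|\le\tau$. Then $\|x_c+v\|^2\le r^2+2$, and weakness requires $\langle x_{c'},x_c+v\rangle\ge1-2\tau$ for some $c'\ne c$. This has probability at most
$$C\exp\left(-\frac{d(1-2\tau)^2}{2(r^2+2)}\right)\le\delta.$$
So each class is weak with probability at most $3\delta$.

The fractions of weak classes in the $K$ groups are independent and lie in $[0,1]$. By Hoeffding's inequality, their average exceeds $4\delta$ with probability at most $e^{-2K\delta^2}\le e^{-2/\delta}$.

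The ball of radius $r$ has a $(\tau/2)$-net with at most $(1+4r/\tau)^d=\exp(O(n^{3/2}\ell))$ points, whereas $1/\delta=n^{\ell}$. With probability tending to one, there are thus at most $8\delta C$ weak classes at every net point. Moving $v$ by at most $\tau/2$ changes the inner product in (4) by at most $\tau$. This proves (ii). ∎

By Lemma S3, choose $K$ tags in the unit ball of $\mathbb R^k$, where $k=\lceil2\log K\rceil=O(\ell^2)$, at mutual distances at least $1/2$. Assign one tag to each group, and let $t_c$ be the tag of the group of $c$. Define
$$\mu_c=\big(\sqrt{1-\tau}\,x_c,\ \sqrt\tau\,t_c\big)\in\mathbb R^{d+k}\subset\mathbb R^C .$$
These vectors have norm at most $1$. Let $h_1,h_2$ be the corresponding blocks of $h$. The decoder maximizes the affine score
$$\frac{\langle x_c,h_1\rangle}{\sqrt{1-\tau}}+33(1+r)\left(\frac{\langle t_c,h_2\rangle}{\sqrt\tau}-\frac{\|t_c\|^2}2\right). \tag{5}$$

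**Lemma S7.** *For each fixed $q\ge2$, this design has $R_q\le(1+O_q(\tau))(2n\sigma^2)^{q/2}$.*

*Proof.* Put $v=z_1/\sqrt{1-\tau}$ and $w=z_2/\sqrt\tau$, and let $c$ be the true class. Suppose $\|v\|\le r$ and $\|w\|\le1/8$.

If $c'$ is in another group, the bracket in (5) for $c$ exceeds that for $c'$ by
$$\tfrac12\|t_c-t_{c'}\|^2+\langle t_c-t_{c'},w\rangle\ge\tfrac1{16}.$$
The first terms of the two scores differ by at most $2(1+r)$. So $c$ beats every class outside its group.

Within the group, $c$ wins whenever (4) holds. By Lemma S6(ii), this is so for all but a fraction $8\delta$ of the classes. By Lemma S6(i), it is so for all classes when $\|v\|\le1/2$. As $\gamma$ is independent of $z$,
$$\mathbb P\{\hat\gamma\ne\gamma\}\le\mathbb P\{\|v\|>r\}+8\delta\,\mathbb P\{\|v\|>\tfrac12\}+\mathbb P\{\|w\|>\tfrac18\}. \tag{6}$$

Let $g$ be an independent standard normal vector in $\mathbb R^d$. By (1),
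$$m_q\mathbb E\|z_1\|^q=\mathbb E|\langle g,z_1\rangle|^q\le m_q\sigma^q\,\mathbb E\|g\|^q\le m_q\sigma^q(d+q)^{q/2}.$$
The last step follows from $\mathbb E\|g\|^{2j}=d(d+2)\cdots(d+2j-2)$ and Jensen's inequality, with $j=\lceil q/2\rceil$. Likewise, $\mathbb E\|z_2\|^q\le\sigma^q(k+q)^{q/2}$.

Markov's inequality now bounds (6) by
$$\sigma^q\left[\big(1+8\delta(2r)^q\big)\left(\frac{d+q}{(1-\tau)r^2}\right)^{q/2}+\left(\frac{64(k+q)}{\tau}\right)^{q/2}\right].$$
Finally, $d/r^2=2n(1+O(\tau))$, $\delta r^q=O_q(\tau)$ and $(k+q)/\tau=O_q(n\tau)$. Since $q\ge2$, the lemma follows. ∎

### Proof of Theorem 1

Lemma S7 and the trivial bound $R_q\le1$ give the upper bound.

For the lower bound, put $s^{-2}=2(n-8\sqrt{n\ell})$. Every codebook has $F_s\le1/(2s^2)$, because $\log(1+a)\le a$ and $\operatorname{Tr}\Sigma_\pi\le1$. Let $z\sim N(0,s^2I)$ with probability $\varepsilon=\min\{1,(\sigma/s)^q\}$, and $z=0$ otherwise. This noise satisfies (1). By Lemma S4, every design has error at least
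$$(1-3/n)\,\varepsilon\ \ge\ (1-O_q(\tau))\min\{1,(2n\sigma^2)^{q/2}\}.$$

For $M^\star$, use the noise of Lemma S2 with probability $\varepsilon=\min\{1,(C-1)m_q\sigma^q\}$, and $z=0$ otherwise. For unit $u$,
$$\mathbb E|\langle u,z\rangle|^q\le\varepsilon\operatorname{Ave}_j\langle u,\mu_j\rangle^2\le\frac{\varepsilon}{C-1},$$
so (1) holds. The error is at least $\varepsilon(C-1)/(2C)$. ∎

## D. The price of self-duality

Lemma S5 requires $S(M)$ to be large. The next lemma shows that a large $S(M)$ makes self-dual decoders fragile.

**Lemma S8.** *Let $\hat\gamma$ be self-dual with $\kappa=\kappa_{\rm ind}(M,\hat\gamma)<\infty$. Then $S(M)^2\le(1+o(1))G^2\kappa$, with $G=4$. For NCC one may take $G=2$.*

*Proof.* After rescaling the scores and adding a term common to all classes, the score of class $c$ is $\langle\mu_c,h\rangle+b_c$. Define the margins
$$g_{cj}=\langle\mu_c-\mu_j,\mu_c\rangle+b_c-b_j.$$
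Since $\kappa$ is finite, every class is decoded correctly when $z=0$. Hence all margins are nonnegative. As $g_{cj}+g_{jc}=\|\mu_c-\mu_j\|^2\le4$, each margin is at most $4$. For NCC, $g_{cj}=\frac12\|\mu_c-\mu_j\|^2\le2$. In either case $g_{cj}\le G$.

Let $\pi$ attain $S=S(M)$. Put $u_j=(\Sigma_\pi^\dagger)^{1/2}\mu_j$ and $a_j=\langle\mu_j,u_j\rangle\ge0$. Then
$$\sum_j\pi_ju_ju_j^\top\preceq I,\qquad\sum_j\pi_ja_j=S.$$
Let $\eta=n^{-1/4}$. For each $j$ with $\pi_ja_j>0$, put $\beta_j=G(1+\eta)/a_j$ and $z_j=\beta_ju_j$. Let $\nu$ place mass $\pi_j/\beta_j^2$ at $z_j$. Then $\int zz^\top d\nu\preceq I$, and the total mass of $\nu$ is
$$\frac{\sum_j\pi_ja_j^2}{G^2(1+\eta)^2}\ge\frac{S^2}{G^2(1+\eta)^2}.$$

At the point $\mu_c+z_j$, the score of $j$ minus the score of $c$ equals
$$-g_{cj}+G(1+\eta)-\langle\mu_c,z_j\rangle\ \ge\ \eta G-\langle\mu_c,z_j\rangle .$$
So class $c$ is misclassified whenever $\langle\mu_c,z_j\rangle<\eta G$. (This condition forces $j\ne c$.) Because $\int\langle\mu_c,z\rangle^2d\nu\le1$, the remaining atoms have mass at most $(\eta G)^{-2}$.

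Lemma S1, with $\nu_c=\nu/C$, gives
$$G^2\kappa\ge\frac{S^2}{(1+\eta)^2}-\sqrt n .$$
By (3), $\kappa\ge(2-o(1))n$, so the term $\sqrt n$ is $o(\kappa)$. ∎

### Proof of Theorem 2

We may assume $\kappa=\kappa_{\rm ind}<\infty$. Substituting Lemma S8 into (3) gives
$$\kappa\ge(2-o(1))\,n\sqrt{1+G^{-2}}.$$
Taking $G=4$ and $G=2$ proves (a) and (b).

For (c), let $m=\operatorname{rank}\Sigma_B$. Since $\operatorname{Tr}\Sigma_B\le1$, we have $\lambda_{\max}(\Sigma_B)\le\rho/m$. Lemma S2 then gives $m\le2\rho\kappa C/(C-1)$. The means span at most $m+1$ dimensions, so Cauchy–Schwarz gives
$$S^2\le m+1\le(1+o(1))\,2\rho\kappa.$$
Substituting into (3) proves (c).

Finally, suppose $\kappa/n\to2$. Part (c) forces $\rho\to\infty$, and (3) forces $S^2/n\to\infty$. The quantity $S$ depends only on the codebook. By Lemma S8, every self-dual decoder for that codebook has Chebyshev constant at least $(1-o(1))S^2/16$. ∎

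## E. Class-dependent noise

### Proof of Theorem 3(a)

If two means coincide, both sides are infinite. Assume they are distinct.

Let $Q$ be feasible in (2). If $z^\top Qz<1$, the triangle inequality for the $Q$-seminorm shows that the true mean is strictly the nearest. The stated decoder therefore has error at most
$$\mathbb E\,z^\top Qz=\operatorname{Tr}(Q\Sigma_W)\le\sigma^2\operatorname{Tr}Q.$$
It is linear, with $w_c=Q\mu_c$ and $b_c=-\frac12\mu_c^\top Q\mu_c$.

Conversely, (2) is strictly feasible. By semidefinite duality there are weights $\omega_{cc'}\ge0$, indexed by unordered pairs, such that
$$\sum\omega_{cc'}=T(M),\qquad\frac14\sum\omega_{cc'}(\mu_c-\mu_{c'})(\mu_c-\mu_{c'})^\top\preceq I.$$
Fix any decoder. For each pair, its output at $(\mu_c+\mu_{c'})/2$ differs from at least one of the two labels, say $c$. Add to $\nu_c$ an atom of mass $\omega_{cc'}$ at $(\mu_{c'}-\mu_c)/2$. Lemma S1 gives $\kappa_{\rm dep}\ge T(M)$. ∎

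Two consequences will be used below. First, take $Q$ to be $4/\Delta^2$ times the projection onto the range of $\Sigma_B$. The associated decoder is NCC, so
$$T(M)\le\kappa_{\rm dep}(M,\mathrm{NCC})\le\frac{4\operatorname{rank}\Sigma_B}{\Delta(M)^2}. \tag{7}$$

Second, let $Q$ solve (2) and put $y_c=Q^{1/2}\mu_c$. These points are at mutual distances at least $2$. For every $\Sigma\succeq0$ with $\operatorname{Tr}\Sigma\le1$, Cauchy–Schwarz for the nuclear norm gives
$$\operatorname{Tr}\big(Q^{1/2}\Sigma Q^{1/2}\big)^{1/2}=\|Q^{1/2}\Sigma^{1/2}\|_*\le\sqrt{T(M)}. \tag{8}$$
In particular, $S(Y)\le\sqrt{T(M)}$.

### Proof of Theorem 3(b)

By (7), $T(M^\star)\le2(C-1)^2/C$. For the reverse inequality, average the constraints in (2). For $M^\star$, the average of $(\mu_c-\mu_{c'})(\mu_c-\mu_{c'})^\top$ over $c\ne c'$ is $2CP/(C-1)^2$. Hence $\operatorname{Tr}Q\ge\operatorname{Tr}(QP)\ge2(C-1)^2/C$.

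For $C\ge4$, take $C$ vertices of the cross-polytope in $\mathbb R^{\lceil C/2\rceil}$. By (7), $T\le2\lceil C/2\rceil$. For $C=4$ this is $4<9/2$. For $C\ge5$ it is at most $C+1<2(C-1)^2/C$.

For $C=2$, the bound $\|\mu_1-\mu_2\|\le2$ forces $T(M)\ge1=T(M^\star)$.

For $C=3$, let $\theta\in[\pi/3,\pi]$ be the largest angle of the possibly degenerate triangle $y_1y_2y_3$. Let $a,b\ge2$ be the adjacent sides. In the plane of the triangle, the covariance of its vertices has trace $2(a^2+b^2-ab\cos\theta)/9$ and determinant $(ab\sin\theta)^2/27$. Applying (8) with $\Sigma=\Sigma_B$,
$$T(M)\ \ge\ \text{trace}+2\sqrt{\text{determinant}}=\frac{2(a^2+b^2)+4ab\sin(\theta-\pi/6)}9\ \ge\ \frac83=T(M^\star).\qquad∎$$

### Proof of Theorem 3(c)

The upper bound follows from Lemma S3 and (7).

For the lower bound, let $T=T(M)<\infty$. Observe $y_\gamma$ in independent $N(0,s^2I)$ noise, where $s=4(1-4/n)/\sqrt T$. Let $\lambda_i$ be the eigenvalues of $\Sigma=\operatorname{Ave}_cy_cy_c^\top$. Multiplying the observation by $\Sigma(\Sigma+s^2I)^{-1}$ estimates $y_\gamma$ with mean squared error
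$$\sum_i\frac{\lambda_is^2}{\lambda_i+s^2}\le\frac s2\sum_i\sqrt{\lambda_i}\le\frac{s\sqrt T}2 .$$

Draw $\gamma'$ from the posterior of $\gamma$, conditionally independently of $\gamma$. Then $\mathbb E\|y_\gamma-y_{\gamma'}\|^2$ is twice the minimum mean squared error. Since the points are $2$-separated,
$$4\,\mathbb P\{\gamma'\ne\gamma\}\le s\sqrt T=4(1-4/n).$$
The maximum a posteriori decoder does at least as well as $\gamma'$, so it is correct with probability at least $4/n$. Lemma S4 gives $F_s(Y)\ge(1-o(1))n$.

On the other hand, $\log(1+x^2)\le x$ for $x\ge0$, so
$$F_s(Y)\le\frac{S(Y)}{2s}\le\frac{T}{8(1-4/n)}.$$
Hence $T\ge(8-o(1))n$. ∎
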